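# Bootstrap Eigenvalue Thresholding in Factor Models: A Sharp Consistency Boundary and an n/log n Law

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pan, Xiong and Ai choose the number $K$ of latent factors by reweighting the observations at random, thresholding the bias-corrected eigenvalues of each reweighted correlation matrix, and taking the most frequent answer. We determine the limits of this method for $n$ observations of $d=O(n)$ variables. We assume fixed $K$, factors with all moments, independent sub-Gaussian errors, and noise shares $\psi_j$ bounded away from zero. With the suggested exponential weights and $d/n\to\omega>0$, the estimate is asymptotic to $\sum_j\psi_j/\{(1+\sqrt\omega)\log n\}$, whatever the value of $K$. Suppose next that the $\psi_j$ stay away from one, the $K$th population correlation eigenvalue stays above one by a fixed margin, and $n^{-1}\log n\sum_j\psi_j/(1-\psi_j)\to\theta$. Then the exponentially weighted method is consistent for $\theta<1$ and returns $n^{1-1/\theta+o(1)}$ factors for $\theta>1$. Finally, if $d/n\to\omega>0$ and $\max_j(1-\psi_j)$ is polynomially small, iid weights from any fixed nonconstant law on $[0,\infty)$ with all moments give $n^{1-o(1)}$ factors. These results hold for any number of bootstrap replicates.

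**Key words:** Adjusted eigenvalue thresholding, Local spectral law, Multiplier bootstrap, Number of factors, Phase transition.

## 1. Introduction

Joint factor models relate covariates to responses that are seen only through many surrogates. Their analysis begins with a choice of the number of factors. Fan, Guo and Zheng (2022) proposed adjusted correlation thresholding (ACT), which corrects the eigenvalues of the sample correlation matrix for bias and compares them with $1+\sqrt{d/(n-1)}$.

To gain stability and detect weaker factors, Pan, Xiong and Ai (2025, Algorithm 3) apply ACT to randomly reweighted samples and report the mode $\hat K_b$ of the answers. Their Theorem 1 asserts consistency when the population correlation matrix satisfies $\lambda_K(\mathbf R)>1+\sqrt\omega$. We read $\omega$ as the limit of $d/n$, following ACT. It is natural to ask how far this guarantee can be improved. We find that it must instead be restricted, and we locate the exact boundary.

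Resampling is known to distort high-dimensional spectra (El Karoui and Purdom, 2019). The closest results are those of Yu, Zhao and Zhou (2025) and Ding, Xie, Yu and Zhou (2023). They show that unbounded multipliers govern the leading noise eigenvalues of a reweighted covariance matrix, and they construct tests for the number of factors. Ding, Hu and Xie (2026) calibrate a multiplier bootstrap for inference on the spectral edge.

Those results concern a few extreme eigenvalues and do not determine $\hat K_b$. The ACT correction is a singular sum of reciprocal eigenvalue gaps, so it can shrink a very large eigenvalue almost to zero. Moreover, the rule reports the last index that passes. With exponential weights, that index turns out to lie at height of order $\log\log n$, and its position depends on spacings at all scales down to nearly $1/n$. Local laws for bounded population spectra, such as Knowles and Yin (2017), do not cover this region.

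We make three contributions, under the conditions of Section 3. First, we find the first-order asymptotics of $\hat K_b$ for exponential weights and proportional dimension. The estimate measures the total noise in the data and has order $n/\log n$. Second, when every variable carries a nonvanishing share of signal, we find the consistency boundary with its constant: the sum of the noise-to-signal ratios must stay below $n/\log n$. Third, for weak and diffuse factors, we show that no fixed nonconstant weight law with all moments repairs the method. The first and third results also apply to ACT itself when the observations have a common random scale.

Section 2 describes the model and the method. Section 3 states the results, Section 4 gives examples, and Section 5 discusses their scope. All proofs are in the Supplementary Materials below.

## 2. The Bootstrap-based Eigenvalue Method

### 2.1 Factor Model

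We observe iid vectors
$$Z_i=\mu+Bf_i+\varepsilon_i\in\mathbb R^d,\qquad i=1,\dots,n. \tag{2.1}$$
Here $B$ has rows $b_j^T$, $\operatorname{cov}(f_i)=I_K$ and $\operatorname{var}(\varepsilon_{ij})=\sigma_j^2$. The parameters may depend on $n$. The covariates of the joint model play no role in choosing $K$. Let $\mathbf R$ be the correlation matrix of $Z_i$, and put
$$\psi_j=\frac{\sigma_j^2}{\sigma_j^2+\|b_j\|^2},\qquad U_n=\sum_{j=1}^d\psi_j,\qquad \theta_n=\frac{\log n}{n}\sum_{j=1}^d\frac{\psi_j}{1-\psi_j}.$$
Thus $\psi_j$ is the noise share of variable $j$, and $\psi_j/(1-\psi_j)=\sigma_j^2/\|b_j\|^2$ is its noise-to-signal ratio.

### 2.2 Determining the Number of Latent Factors

One replicate draws weights $v_1,\dots,v_n$ and forms
$$\hat\Sigma=n^{-1}\sum_i v_i(Z_i-\bar Z)(Z_i-\bar Z)^T,\qquad D=\operatorname{diag}(\hat\Sigma),\qquad \hat R=D^{-1/2}\hat\Sigma D^{-1/2}.$$
Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\hat R$, and set $\lambda_{d+1}=0$. The corrected eigenvalues are given by
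$$\frac1{\lambda_j^C}=\frac{1-(d-j)/(n-1)}{\lambda_j}+\frac1{n-1}\Big\{\sum_{l=j+1}^d\frac1{\lambda_j-\lambda_l}+\frac4{\lambda_j-\lambda_{j+1}}\Big\}, \tag{2.2}$$
with $\lambda_j^C=0$ if $\lambda_j=\lambda_{j+1}$. Equivalently,
$$\frac1{\lambda_j^C}=\frac1{\lambda_j}+\frac1{n-1}\Big\{\sum_{l=j+1}^d\frac{\lambda_l/\lambda_j}{\lambda_j-\lambda_l}+\frac4{\lambda_j-\lambda_{j+1}}\Big\}. \tag{2.3}$$
In particular, $\lambda_j^C\le\lambda_j$.

Index $j$ *passes* if $\lambda_j^C>T_n$, where $T_n=1+\sqrt{d/(n-1)}$. The replicate returns the largest passing index $\hat K$. It returns zero if no index passes or $D$ is singular. The estimator $\hat K_b$ is any mode of $G$ replicates, where $G=G_n\ge1$ is arbitrary.

The following deterministic fact produces passing indices from coarse information about the spectrum.

**Proposition 1.** *Let $1\le k\le m\le d$ and $0<h\le r$ satisfy $\lambda_k-\lambda_{m+1}\ge(m-k)h+r$. Then some $j\in[k,m]$ has $\lambda_j\ge\lambda_k-(m-k)h$ and*
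$$\sum_{l=j+1}^m\frac1{\lambda_j-\lambda_l}+\frac4{\lambda_j-\lambda_{j+1}}\le\frac{5+\log d}{h}, \tag{2.4}$$
$$\frac1{\lambda_j^C}\le\frac1{\lambda_j}\Big\{1+\frac d{(n-1)r}\Big\}+\frac{5+\log d}{(n-1)h}. \tag{2.5}$$

The proof is a discrete form of F. Riesz's rising sun argument. It removes the need for estimates of eigenvalue repulsion.

## 3. Theoretical Results

We impose the following conditions.

**(C1)** (Factors) $K\ge1$ is fixed. The law of $f_i$ is fixed, has mean zero, and has all moments finite.

**(C2)** (Errors) The variables $\varepsilon_{ij}/\sigma_j$ are independent, centered and independent of the factors. Their sub-Gaussian norms are uniformly bounded.

**(C3)** (Dimension and noise) $d=O(n)$ and $\min_j\psi_j\ge c_0$ for a constant $c_0>0$.

**(C4)** (Weights) The weights are iid and independent of the data. Their law is fixed, is supported on $[0,\infty)$, and has mean one, positive variance and all moments finite.

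Conditions (C1)–(C3) include Gaussian models with pervasive or weak factors. The unit mean in (C4) is only a normalization, because $\hat R$ is unchanged when all weights are rescaled. Condition (C4) covers exponential, gamma, Poisson, lognormal and nonconstant bounded weights.

**Theorem 1.** *Assume (C1)–(C4), $\mathrm{Exp}(1)$ weights, and $d/n\to\omega\in(0,\infty)$.*

*(i) (Exact size) We have*
$$\hat K_b=\{1+o_P(1)\}\,\frac{U_n}{(1+\sqrt\omega)\log n}.$$
*If $T_n$ is replaced by any deterministic sequence tending to $T\in(1,\infty)$, the same holds with $T$ in place of $1+\sqrt\omega$.*

*(ii) (Capped search) If each replicate examines only $j\le r_{\max}$, for a fixed $r_{\max}\ge3K+3$, then $P(\hat K_b>K)\to1$.*

No assumption on $\lambda_K(\mathbf R)$ is made. Pervasive factors, more replicates and a larger constant threshold all leave the method inconsistent.

**Remark 1.** The regularity conditions for Theorem 1 of Pan et al. (2025) are in a supplement that we have not seen. For their suggested exponential weights, Theorem 1 above contradicts the consistency assertion unless those conditions exclude every model satisfying (C1)–(C3) with $d/n\to\omega$, including the Gaussian examples in Section 4. We do not address their screening and knockoff results, whose procedures take $K$ as an input.

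The next theorem gives the range of dimensions in which the method works.

**Theorem 2.** *Assume (C1)–(C4), $\mathrm{Exp}(1)$ weights, $\max_j\psi_j\le1-c_0$, and $\theta_n\to\theta\in[0,\infty]$.*

*(i) (Consistency) If $\theta<1$ and $\liminf\lambda_K(\mathbf R)>1$, then $P(\hat K_b=K)\to1$.*

*(ii) (Polynomial overestimation) If $\theta>1$, then $\log\hat K_b/\log n\to1-1/\theta$ in probability.*

The transition occurs at $d\asymp n/\log n$, and reweighting is its cause. With $v_i\equiv1$ and $\liminf\lambda_K(\mathbf R)>1$, the proof of part (i) gives consistency in the same models whenever $d=o(n)$.

Pan et al. (2025) allow other weight distributions. One might hope that bounded weights with a small variance avoid the problem. For weak and diffuse factors they do not.

**Theorem 3.** *Assume (C1)–(C4), $d/n\to\omega\in(0,\infty)$, and $\max_j(1-\psi_j)\le n^{-c_1}$ for some $c_1>0$. Then $P(\hat K_b\ge n^{1-\alpha})\to1$ for every $\alpha>0$.*

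The same phenomenon occurs without a bootstrap if the data carry a random scale.

**Corollary 1.** *Suppose we observe $Z_i=\mu+\sqrt{v_i}(Bf_i+\varepsilon_i)$, with $v_i$ independent of $(f_i,\varepsilon_i)$. Apply the rule of Section 2.2 once to the ordinary sample correlation matrix. Under their respective assumptions on $B,f_i,\varepsilon_i,v_i$ and $d$, the conclusions of Theorems 1 and 3 hold for this ACT estimator.*

The population covariance in Corollary 1 is still that of (2.1). Gaussian factors and errors with exponential $v_i$ give multivariate Laplace data. The errors are then uncorrelated but dependent.

## 4. Examples

Consider the Gaussian model with $K=1$, unit variances and common correlation $\varrho$. Here $\psi_j=1-\varrho$ and $\lambda_1(\mathbf R)=1+(d-1)\varrho$.

*Example 1: a pervasive factor.* Fix $\varrho\in(0,1)$. If $d\sim cn/\log n$, the exponentially weighted method is consistent for $c<\varrho/(1-\varrho)$ and diverges polynomially for $c>\varrho/(1-\varrho)$. Adding equally informative variables therefore destroys consistency, although it increases $\lambda_1(\mathbf R)$. If $d=n$ and $\varrho=1/2$, then $\hat K_b\sim n/(4\log n)$ in probability.

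*Example 2: a weak factor.* Let $d/n\to\omega$ and $\varrho=s/d$ with fixed $s>\sqrt\omega$. Then $\lambda_1(\mathbf R)\to1+s>1+\sqrt\omega$. Every weight law in (C4) gives $\hat K_b=n^{1-o_P(1)}$. This includes weights equal to $0.99$ or $1.01$ with equal probability.

## 5. Discussions and Extensions

Theorem 1 has a simple interpretation. Where there are about $n\rho$ eigenvalues per unit length, the one-sided sum in (2.2) is a harmonic series that contributes $\rho\log n$. Indices far in the tail pass until $\rho\log n$ reaches $1/T_n$. Exponential weights produce an exponential spectral tail with scale $U_n/n$, so about $U_n/(T_n\log n)$ eigenvalues lie above that point.

The results are asymptotic. The proof of Theorem 1 neglects terms of order $1/\log\log n$, so its formula is not a numerical prediction for moderate $n$. We have not treated the critical case $\theta=1$, weight laws that vary with $n$, or diverging $K$.

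## Supplementary Materials

### S1. Preliminaries

By location and scale invariance, assume $\mu=0$ and $\operatorname{var}(Z_{ij})=1$. Then $\operatorname{cov}(\varepsilon_i)=\Psi=\operatorname{diag}(\psi_j)$. Let $\Xi$ have rows $\varepsilon_i^T$, let $V=\operatorname{diag}(v_i)$, and put
$$S=n^{-1}\Xi^TV\Xi,\quad S_i=S-n^{-1}v_i\varepsilon_i\varepsilon_i^T,\quad N=D^{-1/2}SD^{-1/2},\quad \ell=\log n,\quad \omega_n=d/n.$$
The constants $c,C$ may change between occurrences. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-p})$ for every $p$.

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). If $\xi$ has independent, centered, uniformly sub-Gaussian coordinates and covariance $\Psi$, then for every complex matrix $M$ and $s>0$,
$$P\{|\xi^TM\xi-\operatorname{tr}(M\Psi)|>C(\sqrt s\|M\|_F+s\|M\|)\}\le4e^{-s}. \tag{S.1}$$
Bernstein's inequality and a $1/4$-net of the sphere (Vershynin, 2018) give the following bound. For fixed weights and a fixed index set $J$, with probability at least $1-2e^{-s}$,
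$$\Big\|\sum_{i\in J}v_i(\varepsilon_i\varepsilon_i^T-\Psi)\Big\|\le C\Big\{(d+s)^{1/2}\Big(\sum_{i\in J}v_i^2\Big)^{1/2}+(d+s)\max_{i\in J}v_i\Big\}. \tag{S.2}$$
In particular, $\|\Xi\|^2\le Cn$ w.o.p. All resolvents below have polynomially bounded derivatives in their parameters. A union bound over a polynomially fine grid therefore makes w.o.p. estimates uniform in those parameters.

**Proof of Proposition 1.** Choose $j$ to maximize $\lambda_j+jh$ over $[k,m]$. Then $\lambda_j\ge\lambda_k-(m-k)h$, and $\lambda_j-\lambda_l\ge(l-j)h$ for $j<l\le m$. Also $\lambda_j-\lambda_l\ge r\ge h$ for $l>m$. Summing the harmonic series gives (2.4). In (2.3), the terms with $l>m$ sum to at most $d/(\lambda_jr)$, because $\sum_l\lambda_l=d$. This gives (2.5). ∎

**Lemma S1.** *Let $D^{(i)}$ be $D$ computed with $\varepsilon_i$ replaced by zero. For every $\alpha>0$, w.o.p.,*
$$\|D-I\|\le n^{-2/5},\qquad \max_i\|D-D^{(i)}\|\le n^{-1+\alpha}.$$
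*Consequently $\lambda_j(N)=\{1+O(n^{-2/5})\}\lambda_j(S)$ for all $j$. The numbers of eigenvalues of $\hat R$ and $N$ above any level differ by at most $K+1$.*

**Proof.** With bars denoting sample averages,
$$D_{jj}=\overline{vZ_j^2}-2\bar Z_j\,\overline{vZ_j}+\bar Z_j^2\,\bar v.$$
The summands have uniformly bounded moments of every order. By Rosenthal's inequality, all these averages are within $n^{-0.45}$ of their means w.o.p. Also, all $v_i$, $|\varepsilon_{ij}|$ and $\|f_i\|$ are at most $n^{\alpha/8}$ w.o.p. Replacing $\varepsilon_i$ by zero thus changes each average by $O(n^{-1+\alpha/2})$. Finally, $V^{1/2}$ times the centered data matrix differs from $V^{1/2}\Xi$ by a matrix of rank at most $K+1$. The eigenvalue statements follow from the min–max principle. ∎

**Lemma S2.** *For any set $\mathcal K$, $P(\hat K_b\notin\mathcal K)\le(d+1)P(\hat K\notin\mathcal K)$. The factor $d+1$ can be replaced by $2$ if $\mathcal K$ is a singleton, and by $r_{\max}+1$ for the capped rule.*

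**Proof.** If the mode is outside $\mathcal K$, the fraction of replicates outside $\mathcal K$ is at least $1/(d+1)$, $1/2$ or $1/(r_{\max}+1)$, respectively. Apply Markov's inequality. ∎

It therefore suffices to study one replicate. Theorems 1(ii) and 2(i) need probability tending to one. We prove the other conclusions w.o.p.

### S2. Proof of Theorem 1(i)

Fix $\alpha\in(0,1/10)$ and let $\eta_0=n^{-1+\alpha}$. For $z=x+\mathrm i\eta$ with $\eta>0$, define
$$\Gamma=(zD-S)^{-1},\qquad \Gamma_i=(zD-S_i)^{-1},\qquad q_i(Q)=n^{-1}\varepsilon_i^T\Gamma_iQ\varepsilon_i,$$
$$q=n^{-1}\operatorname{tr}(\Psi\Gamma),\qquad g=n^{-1}\operatorname{tr}(z-N)^{-1},\qquad A(z)=n^{-1}\sum_l|z-\lambda_l(N)|^{-1}.$$
Since $\Gamma=D^{-1/2}(z-N)^{-1}D^{-1/2}$, w.o.p. its operator norm is at most $2/\eta$, its trace norm is at most $2nA$, and $-\operatorname{Im}q\asymp-\operatorname{Im}g>0$.

**Lemma S3.** *W.o.p., the following holds for all $i$, all $|z|\le\ell$ with $\eta\ge\eta_0$, and all $Q$ equal to $I$ or to $\Psi(z-\zeta\Psi)^{-1}$ with $|\zeta|\le\ell$ and $\operatorname{Im}\zeta\le0$:*
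$$|q_i(Q)-n^{-1}\operatorname{tr}(Q\Psi\Gamma)|\le n^{-\alpha/3}(1+\|Q\|)(1+A).$$

**Proof.** The matrix $\tilde\Gamma_i=(zD^{(i)}-S_i)^{-1}$ is complex symmetric and independent of $\varepsilon_i$. Lemma S1 and a Neumann series give
$$\Gamma_i=\tilde\Gamma_i+\tilde\Gamma_iM_i\tilde\Gamma_i,\qquad \|M_i\|\le n^{-1+\alpha/4},\qquad \|M_i\tilde\Gamma_i\|\le1/2.$$
The difference $\Gamma-\Gamma_i$ has rank at most one and norm $O(1/\eta)$. Hence
$$\|\tilde\Gamma_i\|_F^2\le4\|\Gamma_i\|_F^2\le C(nA/\eta+\eta^{-2})\le Cn^{2-\alpha}(1+A).$$
Apply (S.1) conditionally, with $s=\ell^2$, to $\varepsilon_i^T\tilde\Gamma_iQ\varepsilon_i$, $\|\tilde\Gamma_i\varepsilon_i\|^2$ and $\|\tilde\Gamma_iQ\varepsilon_i\|^2$. Up to a factor $C(1+\|Q\|)(1+A)$, there are three errors:

- The normalized quadratic form in $\tilde\Gamma_iQ$ differs from its mean by at most $\ell^2n^{-\alpha/2}$.
- Replacing $\tilde\Gamma_i$ by $\Gamma_i$ in the form and in the trace costs $\ell^2n^{-3\alpha/4}$.
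- Replacing $\Gamma_i$ by $\Gamma$ in the trace costs $n^{-\alpha}$.

Their sum is $o(n^{-\alpha/3})$. ∎

Put $a=U_n/n$ and $a_2=n^{-1}\sum_j\psi_j^2$. Both lie between positive constants. Define
$$\rho_*(x)=a^{-1}\exp(a_2/a^2-x/a).$$

**Lemma S4.** *Fix $x_0>1$ and $C_1>0$, and let $x_1=C_1\log\ell$. W.o.p. there is a function $\rho$ on $[x_0,x_1]$ such that*

*(i) every interval $J\subset[x_0,x_1]$ contains $n\int_J\rho+O(n^{2\alpha})$ eigenvalues of $\hat R$;*

*(ii) $\rho(x)\ge cx^{-3}e^{-x/a}$;*

*(iii) $\rho(x)=\{1+o(1)\}\rho_*(x)$ uniformly for $\sqrt{\log\ell}\le x\le x_1$.*

**Proof.** We use the self-consistent equations for separable covariance matrices (see Paul and Silverstein, 2009) and the usual continuity argument in $\eta$ from local laws (see Knowles and Yin, 2017). We derive the versions needed here.

Write $w=1/q=u+\mathrm iy$, so that $y>0$. Define
$$\zeta(w)=\int_0^\infty\frac{sw}{w-s}e^{-s}\,ds=1+\int_0^\infty\frac{s^2e^{-s}}{w-s}\,ds.$$
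The last integral equals $-2\mathrm i\int_0^\infty e^{\mathrm isw}(1+\mathrm is)^{-3}ds$. Thus $\zeta$ is bounded and uniformly continuous on the closed upper half-plane, and it tends to one at infinity. It maps $(-\infty,0]$ into $[0,1]$. Moreover,
$$-\operatorname{Im}\zeta(w)=\int_0^\infty\frac{ys^2e^{-s}}{|w-s|^2}\,ds\ge\frac{cy}{(1+|w|)^2}. \tag{S.3}$$

*Step 1: approximate equations.* Choose a constant $p\ge2$ with $e^{-x_1/a}\ge\ell^{1-p}$. Fix $x\in[x_0,x_1]$ and $\eta\in[\eta_0,1]$. Suppose that
$$|w|\le\ell\ \text{ and }\ y\ge\ell^{-p}\quad\text{at }x+\mathrm i\eta'\text{ for all }\eta'\in[\eta,1]. \tag{S.4}$$
Then $|\operatorname{Im}g|\le C\ell^p$ at these points. Grouping eigenvalues by their dyadic distance from $z$ gives
$$A(z)\le C+C\sum_{k\ge0:\,2^k\eta\le1}|\operatorname{Im}g(x+\mathrm i2^k\eta)|\le C\ell^{p+1}. \tag{S.5}$$
The identity $zD\Gamma-I=S\Gamma$ and the Sherman–Morrison formula give
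$$\frac zn\operatorname{tr}(QD\Gamma)-\frac1n\operatorname{tr}Q=\frac1n\sum_i\frac{v_iq_i(Q)}{1-v_iq_i(I)}. \tag{S.6}$$
Take $Q=I$ or $Q=\Psi\{z-\zeta(w)\Psi\}^{-1}$. By (S.3), both have norm at most $\ell^C$. We also have $|1-v_iq|\ge y/|w|\ge\ell^{-p-1}$, and $\max_iv_i\le\ell^2$ w.o.p.

By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of the weights is w.o.p. within $n^{-2/5}$ of the exponential one. The function $s\mapsto sw/(w-s)$ has total variation at most $\pi|w|^2/y$. With Lemma S3, these facts show that the right side of (S.6) equals $\zeta(w)n^{-1}\operatorname{tr}(Q\Psi\Gamma)+O(n^{-\alpha/4})$.

For the second choice of $Q$, replace $D$ by $I$ on the left. This costs $O(\ell^Cn^{-2/5})$ by (S.5). The two choices yield
$$zg=\omega_n+\frac{\zeta(w)}w+O(n^{-\alpha/4}), \tag{S.7}$$
$$\frac1w=\frac1n\sum_j\frac{\psi_j}{z-\psi_j\zeta(w)}+O(n^{-\alpha/4}). \tag{S.8}$$

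*Step 2: consequences of (S.8).* We claim that, for a constant $\delta_0>0$,
$$w=x/a+O(1),\qquad \operatorname{dist}\{w,(-\infty,0]\}\ge\delta_0. \tag{S.9}$$
If $x$ exceeds a large constant, (S.8) reads $1/w=a/z+O(x^{-2})$, and the claim follows.

Suppose $x$ is below that constant. If $\zeta(w)$ is within $(x_0-1)/2$ of $[0,1]$, the right side of (S.8) is bounded and has real part at least $c$. This forces $|w|\le C$ and $u\ge c$. But $\zeta(w)$ is that close to $[0,1]$ whenever $|w|$ is large or $w$ is close to $(-\infty,0]$. Both cases are therefore excluded, which proves (S.9). In particular $|w|\asymp x$.

Imaginary parts in (S.8) give
$$\frac y{|w|^2}=\frac1n\sum_j\frac{\psi_j\{\eta+\psi_j|\operatorname{Im}\zeta(w)|\}}{|z-\psi_j\zeta(w)|^2}+O(n^{-\alpha/4}). \tag{S.10}$$
If $y\le\delta_0/4$, then $u\ge\delta_0/2$. Restricting the integral in (S.3) to $|s-u|\le y$ then gives $|\operatorname{Im}\zeta(w)|\ge ce^{-x/a}$. Hence (S.10) gives
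$$y\ge ce^{-x/a}. \tag{S.11}$$
This also holds trivially if $y>\delta_0/4$.

*Step 3: removing (S.4).* At $\eta=1$ we have $|q|\le C$. Since $\operatorname{tr}N\le Cd$ w.o.p., at least half the eigenvalues of $N$ are bounded, and so $|\operatorname{Im}q|\ge c/x_1^2$. Thus (S.4) holds at $\eta=1$. Whenever it holds, (S.9) and (S.11) improve it to $|w|\le C\log\ell$ and $y\ge c\ell^{1-p}$. By continuity it holds down to $\eta_0$.

*Step 4: the density.* Take $\eta=\eta_0$ and set $\rho(x)=-\pi^{-1}\operatorname{Im}g(x+\mathrm i\eta_0)$. The indicator of an interval with endpoints $e_1,e_2$ differs at $\lambda$ from its Poisson smoothing by at most $C\eta_0\sum_k|e_k+\mathrm i\eta_0-\lambda|^{-1}$. Thus (S.5) and Lemma S1 prove (i).

By (S.7),
$$\rho(x)=\frac1{\pi x}\int_0^\infty\frac{yse^{-s}}{|w-s|^2}\,ds+O(n^{-\alpha/4}). \tag{S.12}$$
The integral is at least $cy/x^2$, so (S.11) proves (ii).

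Now let $x\ge\sqrt{\log\ell}$. Then $\zeta(w)=1+o(1)$, and (S.8) gives $1/w=a/z+\{a_2+o(1)\}/z^2$. Hence
$$u=x/a-a_2/a^2+o(1),\qquad y=o(1).$$
Splitting (S.3) at $|s-u|=1$ gives $|\operatorname{Im}\zeta(w)|\le Cu^2e^{-u}+Cy/u^2$. Together with (S.10) and $e^{-u}\ge\ell^{-C}$, this yields $y\le Cu^2e^{-u}$.

For fixed small $\delta$, the part of the integral in (S.12) over $|s-u|\le\delta$ is $\pi ue^{-u}\{1+O(\delta)+o(1)\}$. The rest is at most $C_\delta y/u^2\le C_\delta e^{-u}$. Thus $\rho(x)\sim ue^{-u}/x\sim\rho_*(x)$, proving (iii). ∎

**Proof of Theorem 1(i).** Let $T_n\to T>1$ and $x_0=(1+T)/2$. W.o.p. at most $2n/\ell^2$ weights exceed $2\log\ell$. Removing those rows from $S$ leaves a matrix of norm $O(\log\ell)$. For large $C_1$, therefore, $\hat R$ has $O(n/\ell^2)$ eigenvalues above $x_1$, and $\rho_*(x_1)=O(\ell^{-2})$. For $x=a\log\ell+O(1)$, Lemma S4 gives
$$\#\{j:\lambda_j>x\}=\{1+o(1)\}U_n\rho_*(x). \tag{S.13}$$
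Fix $\delta\in(0,1/2)$, and choose $\alpha$ so that $(1+\delta)(1-4\alpha)>1$. Define $x_-<x_+$ by
$$\rho_*(x_-)=\frac{1+\delta}{T\ell},\qquad \rho_*(x_+)=\frac{1-\delta}{T\ell}.$$

*Upper bound.* An index with $\lambda_j\le T_n$ cannot pass. Suppose $T_n<\lambda_j\le x_-$. Parts (ii) and (iii) of Lemma S4 give $\rho\ge\{1-o(1)\}\rho_*(x_-)$ on $[x_0,x_-]$. Let $m_j(s)$ count the eigenvalues in $[\lambda_j-s,\lambda_j)$. By part (i), uniformly in $j$,
$$m_j(s)\ge\{1-o(1)\}ns\rho_*(x_-)\qquad\text{for }n^{-1+3\alpha}\le s\le n^{-\alpha}.$$
Keep in (2.3) only the eigenvalues within $n^{-\alpha}$ of $\lambda_j$. This gives
$$\frac1{\lambda_j^C}\ge\frac{1-o(1)}n\int_{n^{-1+3\alpha}}^{n^{-\alpha}}\frac{m_j(s)}{s^2}\,ds\ge\frac{(1+\delta)(1-4\alpha)-o(1)}T>\frac1{T_n}.$$
So $j$ does not pass. By (S.13), $\hat K\le\{1+\delta+o(1)\}U_n/(T\ell)$.

*Lower bound.* Let $k$ and $m$ count the eigenvalues above $x_++\delta$ and $x_+$, respectively. Then $\lambda_k-\lambda_{m+1}\ge\delta$ and $m-k\le\{1+o(1)\}n\delta\rho_*(x_+)$. Apply Proposition 1 with $h=(1-\delta/2)/\{n\rho_*(x_+)\}$ and $r=\delta^2/4$. The resulting index has $\lambda_j>x_+\to\infty$, so
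$$\frac1{\lambda_j^C}\le\frac{1-\delta}{(1-\delta/2)T}+o(1)<\frac1{T_n}.$$
Therefore $\hat K\ge k=\{1+o(1)\}(1-\delta)e^{-\delta/a}U_n/(T\ell)$.

Both bounds hold w.o.p. Apply Lemma S2 and let $\delta\downarrow0$. ∎

### S3. Proofs of Theorem 2 and Theorem 1(ii)

The weights are still exponential. Put $L=d\ell/n$. For fixed $t\in(0,1/2)$, define
$$H=\{i:v_i>t\ell\},\qquad S_0=n^{-1}\sum_{i\notin H}v_i\varepsilon_i\varepsilon_i^T,\qquad q_0(x)=n^{-1}\operatorname{tr}\{\Psi(x-S_0)^{-1}\}.$$

**Lemma S5.** *Suppose $L\ge c$. W.o.p., $\|S_0-\Psi\|\le C_2tL$ with $C_2$ independent of $t$, and for all $x\in[\|S_0\|+tL,n]$,*
$$\#\{i\in H:v_iq_0(x)>1+n^{-t/3}\}\le\#\{j:\lambda_j(S)>x\}\le\#\{i\in H:v_iq_0(x)>1-n^{-t/3}\}.$$

**Proof.** W.o.p., $|H|\le2n^{1-t}$, $\sum_iv_i^2\le3n$ and $n^{-1}\sum_{i\notin H}v_i=1+O(n^{-t/2})$. The first claim follows from (S.2) with $s=\ell^2$, since $\sqrt{d/n}=o(L)$.

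Condition on the weights and on the rows outside $H$. On the stated range, $M=(x-S_0)^{-1}$ is positive definite, with condition number bounded by a constant depending on $t$. Apply (S.1) to $\Xi_H^T\nu$, with $\nu$ in a $1/4$-net of the unit sphere in $\mathbb R^{|H|}$ and $s=Cn^{1-t}$. This gives, w.o.p.,
$$\|n^{-1}\Xi_HM\Xi_H^T-q_0(x)I\|\le C_t(n^{1-t}/d)^{1/2}q_0(x)=o(n^{-t/3})q_0(x).$$
By Sylvester's law of inertia, the number of eigenvalues of $S$ above $x$ equals the number of eigenvalues of $n^{-1}V_H^{1/2}\Xi_HM\Xi_H^TV_H^{1/2}$ above one. The counting bounds follow. ∎

**Proof of Theorem 2.** Let
$$\phi(x)=\frac\ell n\sum_j\frac{\psi_j}{x-\psi_j},$$
so that $\phi(1)=\theta_n\asymp L$. For $x\ge1-3c_0/4$, we have $\phi(x)\asymp L/x$ and $-(\log\phi)'(x)\asymp1/x$. If $L\ge c$ and $x-C_2tL>\max_j\psi_j$, Lemma S5 gives
$$\phi(x+C_2tL)\le\ell q_0(x)\le\phi(x-C_2tL). \tag{S.14}$$

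*(i)* Here $d=o(n)$ and $\max_iv_i=\{1+o_P(1)\}\ell$. If $\theta=0$, (S.2) with $s=\ell^2$ gives $\|S-\Psi\|=o_P(1)$. If $0<\theta<1$, choose a fixed $x<1$ close to one, and then $t$ small, so that $\limsup\phi(x-C_2tL)<1$. Lemma S5 then shows that $S$ has no eigenvalue above $x$. In both cases, $\|S\|\le1-c$ with probability tending to one.

Centering the errors changes $n^{-1/2}V^{1/2}\Xi$ by a matrix of norm $\bar v^{1/2}\|\bar\varepsilon\|=O_P(\sqrt{d/n})=o_P(1)$. The factors contribute rank at most $K$. Hence $\lambda_{K+1}<1$ with probability tending to one, and no index above $K$ passes.

The first $K$ standardized population principal components have identity covariance and bounded fourth moments. Their weighted sample covariance therefore tends to $I_K$. The min–max principle and Lemma S1 give $\lambda_K\ge\{1-o_P(1)\}\lambda_K(\mathbf R)$. So $\lambda_K\ge1+c$ and $\lambda_K-\lambda_{K+1}\ge c$ with probability tending to one. By (2.3), $1/\lambda_K^C\le1/(1+c)+o(1)$, whereas $T_n\to1$. Thus $K$ passes, and Lemma S2 proves (i).

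*(ii)* Fix $\beta\in(1/\theta,1)$. If $\theta<\infty$, also allow $\beta$ equal to or slightly below $1/\theta$. For large $n$, the equation $\phi(x_\beta)=1/\beta$ has a solution with $x_\beta\ge1-c_0/2$ and $x_\beta\asymp L$.

For small $t$, (S.14) gives $\ell q_0(x)=\{1+O(t)\}/\beta$ whenever $x=\{1+O(n^{-2/5})\}x_\beta$. For fixed $s\in(0,1)$, the number of weights above $s\ell$ is of order $n^{1-s}$ w.o.p. Since $t$ can be arbitrarily small, Lemmas S1 and S5 show that for every $\delta>0$, w.o.p.,
$$n^{1-\beta-\delta}\le\#\{j:\lambda_j>x_\beta\}\le n^{1-\beta+\delta}. \tag{S.15}$$

If $\theta<\infty$ and $\beta<1/\theta$, then $x_\beta<1$ eventually. Every passing index has $\lambda_j>1$, so $\hat K\le n^{1-\beta+\delta}$. If $\theta=\infty$, use $\hat K\le d=O(n)$.

For the lower bound, take $1/\theta<\beta_1<\beta_2<1$. Let $k$ and $m$ count the eigenvalues above $x_{\beta_2}$ and $x_{\beta_1}$. Put $r=(x_{\beta_2}-x_{\beta_1})/2\ge cL$ and $h=r/m$. We have $d/(nr)=O(1/\ell)$ and $m\le n^{1-\beta_1/2}$. Proposition 1 thus gives $j\ge k$ with
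$$1/\lambda_j^C\le\{1+o(1)\}/x_{\beta_1}+o(1).$$
If $\theta<\infty$, then $x_{\beta_1}\ge1+c$ and $T_n\to1$. If $\theta=\infty$, then $x_{\beta_1}\to\infty$ and $T_n$ is bounded. In either case $j$ passes, so $\hat K\ge n^{1-\beta_2-\delta}$ w.o.p. Apply Lemma S2, and let $\beta,\beta_2\to1/\theta$ and $\delta\to0$. ∎

**Proof of Theorem 1(ii).** Now $L\asymp\ell$. Choose $t$ so small that $\|S_0\|+tL\le a\ell/4$ w.o.p. Let $s_j=\lambda_j(S)$, and let $v_{(j)}$ be the $j$th largest weight. All statements in this proof hold with probability tending to one.

We have $a/x\le q_0(x)\le a/(x-\|S_0\|)$, and $v_{(j)}\sim\ell$ for $j\le4K+4$. For these $j$, Lemma S5 gives $s_j\in[a\ell/2,2a\ell]$. Applying it at $s_j$ and just below $s_j$ gives
$$v_{(j)}q_0(s_j)=1+O(n^{-t/3}).$$
On this interval, $|(\log q_0)'|\le C/\ell$. The spacing $v_{(2K+2)}-v_{(2K+3)}$ is exponential with rate $2K+2$, so it exceeds $\ell^{-1/2}$. Hence $s_{2K+2}-s_{2K+3}\ge c\ell^{-1/2}$.

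By Lemma S1, $\lambda_{K+1}-\lambda_{3K+4}\ge c\ell^{-1/2}$ and $\lambda_{3K+3}\ge c\ell$. Some $j\in[K+1,3K+3]$ therefore has $\lambda_j-\lambda_{j+1}\ge c\ell^{-1/2}$. Apply (2.5) with $k=m=j$ and $h=r=c\ell^{-1/2}$. It gives $1/\lambda_j^C=O(\ell^{-1/2})$, so $j$ passes. Lemma S2 completes the proof. ∎

### S4. Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** We may assume $\alpha<1/2$. Put
$$k=\lceil n^{1-\alpha}\rceil,\qquad t=n^{-\min(\alpha/2,\,c_1)/40},\qquad \eta=t^{10}.$$
Then $n^{-\alpha/2}$, $n^{-c_1}$ and $n^{-2/5}$ are all at most $\eta^4$. All estimates below hold w.o.p.

Both $\max_iv_i$ and $\|S\|$ are at most $1/(4t)$. Also $\operatorname{tr}S\sim d$, and the top $2k$ eigenvalues of $S$ sum to $o(n)$. Lemma S1 therefore gives $1/2\le\lambda_k\le1/(2t)$. For $x\in[\lambda_k+t,\lambda_k+3t]$, define
$$g_0(x)=n^{-1}\sum_{l=k}^d(x-\lambda_l)^{-1},$$
and note that $g_0(x)\ge ct$.

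*Step 1: a real equation.* Let $z=x+\mathrm i\eta$, and now write $q_i=n^{-1}\varepsilon_i^T(z-S_i)^{-1}\varepsilon_i$. By (S.1), the rank-one bound and $\|\Psi-I\|\le n^{-c_1}$,
$$q_i=n^{-1}\operatorname{tr}(z-S)^{-1}+O(\eta).$$
By Lemma S1, replacing $S$ by $\hat R$ in this trace costs $O\{n^{-2/5}/(t\eta^2)+1/(n\eta)\}$. Dropping the first $k-1$ eigenvalues costs $O\{k/(n\eta)\}$. Replacing $z$ by $x$ then costs $O(\eta/t^2)$. Hence both $q_i$ and $n^{-1}\operatorname{tr}(z-S)^{-1}$ equal $g_0(x)+O(t^8)$.

Let $M=n^{-1}V^{1/2}\Xi\Xi^TV^{1/2}$ and $A_i=z[(z-M)^{-1}]_{ii}$. The matrices $M$ and $S$ have the same nonzero eigenvalues. This fact and the Sherman–Morrison formula give
$$A_i=\frac1{1-v_iq_i},\qquad \frac zn\operatorname{tr}(z-S)^{-1}-\omega_n=\frac1n\sum_i(A_i-1). \tag{S.16}$$
Let $\Pi$ be the spectral projection of $M$ onto $(\lambda_k+t/2,\infty)$. Its rank is at most $2k$ by Lemma S1. So the set $J=\{i:\Pi_{ii}\le n^{-\alpha/2}\}$ omits at most $4n^{1-\alpha/2}$ indices.

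For $i\in J$, the spectral decomposition gives $A_i=\hat A_i+O(t^7)$. Here $\hat A_i$ is obtained by discarding the range of $\Pi$ and replacing $z$ by $x$. It is real and lies in $[1/2,2t^{-2}]$. Consequently,
$$1-v_ig_0(x)=1/\hat A_i+O(t^7)>0,\qquad \{1-v_ig_0(x)\}^{-1}=A_i+O(t^3).$$
The indices outside $J$ contribute $O\{n^{-\alpha/2}/(t\eta)\}=O(t^3)$ to the average in (S.16). Put $v_i'=v_i1\{i\in J\}$. Dividing (S.16) by $g_0(x)$ gives
$$F\{g_0(x)\}=x+O(t^2),\qquad\text{where}\quad F(s)=\frac{\omega_n}s+\frac1n\sum_i\frac{v_i'}{1-v_i's}. \tag{S.17}$$

*Step 2: an index with a controlled correction.* A positive fraction of the weights exceed one, so $\max_iv_i'\ge1$. Hence $F''\ge2\omega_n$ on $(0,1/\max_iv_i')$.

Let $g_p=g_0(\lambda_k+pt)$ for $p=1,2,3$. These points lie in that interval, and $g_1>g_2>g_3$. By (S.17), $F(g_1)<F(g_2)$, so $F'(g_2)<0$. Strong convexity now gives $\omega_n(g_2-g_3)^2\le F(g_3)-F(g_2)\le2t$. That is,
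$$g_2-g_3=\frac1n\sum_{l=k}^d\frac t{(\lambda_k+2t-\lambda_l)(\lambda_k+3t-\lambda_l)}\le C\sqrt t. \tag{S.18}$$

Let $m$ be the last index with $\lambda_m\ge\lambda_k-2t$. Each summand with $l\le m$ is at least $1/(20t)$, so $m-k+1\le Cnt^{3/2}$. Apply Proposition 1 with $h=t/(m-k+1)$ and $r=t$. It gives $j\in[k,m]$ with $\lambda_j\ge\lambda_k-t$, for which the left side of (2.4) is $O(n\sqrt t\,\ell)=o(n)$.

For $l>m$, the difference $(\lambda_j-\lambda_l)^{-1}-(\lambda_k+2t-\lambda_l)^{-1}$ is at most 15 times the corresponding summand in (S.18). Write $x_*=\lambda_k+2t$. Since $j=o(n)$, equation (2.2) gives
$$1/\lambda_j^C\le(1-\omega_n)/x_*+g_2+o(1). \tag{S.19}$$

*Step 3: this index passes.* Put $p_i=v_i'g_2/(1-v_i'g_2)\ge0$, with average $\bar p$. By (S.17), $x_*g_2=\omega_n+\bar p+o(1)$. The inequality $F'(g_2)<0$ says that $n^{-1}\sum_ip_i^2\le\omega_n$.

The empirical mean and variance of the $v_i'$ tend to $1$ and $\operatorname{var}(v)$. Indeed, only $o(n)$ weights were changed, and the empirical fourth moment is bounded. Since $v_i'g_2=p_i/(1+p_i)$, Jensen's inequality gives $g_2(1+\bar p)\le\bar p+o(1)$. Thus (S.19) becomes
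$$\frac1{\lambda_j^C}\le\frac{g_2(1+\bar p)}{\omega+\bar p}+o(1)\le\frac{\bar p}{\omega+\bar p}+o(1). \tag{S.20}$$
The map $s\mapsto s/(1-s)$ does not decrease distances on $[0,1)$. The empirical variance of the $p_i$ is therefore at least $g_2^2$ times that of the $v_i'$. Hence
$$\bar p^{\,2}\le\omega-g_2^2\operatorname{var}(v)+o(1).$$
If $g_2$ is below a sufficiently small constant, the first bound in (S.20) is less than $1/\{2(1+\sqrt\omega)\}$. Otherwise $\bar p\le\sqrt\omega-c$, and the second bound is at most $1/(1+\sqrt\omega)-c$. In both cases $j$ passes. So $\hat K\ge k$ w.o.p., and Lemma S2 completes the proof. ∎

**Proof of Corollary 1.** The centered data matrix again differs from $V^{1/2}\Xi$ by rank at most $K+1$. With $Y_i=Bf_i+\varepsilon_i$, the sample variances are $\overline{vY_j^2}-(\overline{\sqrt v\,Y_j})^2$. The proof of Lemma S1 applies to these averages without change. The proofs of Theorems 1 and 3 use $D$ and $\hat R$ only through Lemma S1, the independence of $D^{(i)}$ and $\varepsilon_i$, and $\operatorname{tr}\hat R=d$. ∎
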